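\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Nb}{\overline N}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A transient Norton theorem]{Non-Reversible Networks in Interactive Random Environments: A Transient Norton Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper compares a stationary Markovian network $N$ in an interactive random environment with its Norton equivalent $\Nb$, the Markov chain whose rates are the stationary averages of those of $N$. The network has a countable state space and a finite mean jump rate, and need not be reversible. We consider jump environments with arbitrary feedback, and diffusive environments of product form. Suppose that the environment changes the rates by bounded factors and satisfies a Poincar\'e inequality on the time scale of the transitions it modulates. We prove that $\E e^{A(N)}\le\|e^{A(\Nb)}\|_p$ for every additive functional $A$, where $p$ depends only on the constants in these two conditions.

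The inequality with $N$ and $\Nb$ interchanged holds for uniformly irreducible finite environments and for reversible product-form environments. In these two cases the processes have comparable variances, Chernoff exponents and exit times over all time horizons. If the joint process is ergodic, they also converge to stationarity at the same exponential, stretched exponential or polynomial rates.
\end{abstract}

\maketitle

\section{Introduction}

In many service systems the transition rates depend on an environment which in turn reacts to congestion. Pang, Sarantsev and Suhov \cite{PSS}, continuing \cite{PSBS}, constructed birth-death processes of this kind with explicit stationary distributions. They then bounded the rate of convergence by a separate coupling argument, which replaces the environment by its worst state. At the end of \cite[Section 5]{PSS} they suggest that the joint process should converge at the slower of the rates of its two components, and they ask for general subexponential rates. Behind this lies a broader question: once the stationary distribution is known, how much of the time-dependent behavior is known?

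We study this question for a general network. Let $X=(N,Z)$ be a Markov process on $S\times\Z$, with $S$ countable, with generator
\begin{equation}\label{gen}
\mathcal Lf(u,z)=\sum_{v\ne u}\lambda(u,v;z)\big(f(v,z)-f(u,z)\big)+\mathcal G_uf(u,\cdot)(z).
\end{equation}
Here $\mathcal G_u$ drives the environment while the network is in state $u$. Write the stationary distribution as $\pi(\{u\},dz)=w_u\pi_u(dz)$, with $\pi_u$ a probability measure. The \emph{Norton equivalent} is the Markov chain $\Nb$ on $S$ with rates
\[
\bar\lambda(u,v)=\int_\Z\lambda(u,v;z)\,\pi_u(dz).
\]
Unless stated otherwise, both processes are stationary. They have the same one-time distribution $w$ and the same mean flows, but $N$ is usually not Markov.

An \emph{additive functional} on $[0,t]$ is
\begin{equation}\label{add}
A(N)=\sum_{j=1}^kW_j(N(t_j))+\int_0^tV_s(N(s))\,ds+\sum_{0<s\le t}\phi_s(N(s-),N(s)).
\end{equation}
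The times $t_j\in[0,t]$ and the real functions $W_j,V_s,\phi_s$ are arbitrary, except that $V_s,\phi_s$ are step functions of $s$ and $\phi_s(u,u)=0$. Queue lengths, holding costs, throughputs and losses have this form. Our main results are the inequalities
\begin{align}
\E e^{A(N)}&\le\big(\E e^{pA(\Nb)}\big)^{1/p},\label{U}\\
\E e^{A(\Nb)}&\le\big(\E e^{pA(N)}\big)^{1/p},\label{L}
\end{align}
with one exponent $p$ for all $A$ and all $t$. We assume that the environment modulates the rates by bounded factors, and that its relaxation rate is at least a fixed fraction of the rate of the transitions it modulates. No separation of time scales is needed. There are two models.
\begin{itemize}
\item[(i)] In a \emph{jump environment} the feedback is arbitrary. We prove \eqref{U}, and we prove \eqref{L} when the environment is finite and uniformly irreducible (Theorem \ref{thm-jump}).
\item[(ii)] In a \emph{diffusive environment} the feedback has the product form of \cite{PSS}, and each node may have its own environment. We prove \eqref{U}, and we prove \eqref{L} when the environment is reversible (Theorem \ref{thm-diff}).
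\end{itemize}
In the cases where we prove both inequalities, we obtain the following.
\begin{itemize}
\item[(a)] Variances and Chernoff exponents of additive functionals of $N$ and $\Nb$ agree within the factor $p$ (Corollary \ref{cor}).
\item[(b)] Exit times from any set have the same tails, up to a constant time change and a power arbitrarily close to one (Theorem \ref{thm-exit}).
\item[(c)] If $X$ is ergodic, then $X$ and $\Nb$ have the same convergence rates in averaged total variation, within a class that includes all the rates mentioned in \cite{PSS} (Theorem \ref{thm-rate}).
\end{itemize}

Thus the suggestion in \cite{PSS} is correct for these models if the rate of the network is understood as that of $\Nb$. It fails for the networks with $z$ frozen, even when $z$ takes two values (Example \ref{ex-loops}). As another application, we obtain current variance of order $t^{2/3}$ for a family of long tandem lines with interactive servers (Example \ref{ex-kpz}). Unbounded modulation, as in the M/M/$\infty$ examples of \cite{PSS}, is not covered, and Example \ref{ex-mod} shows that some bound is needed.

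\subsection{Literature review}
Norton's theorem of Chandy, Herzog and Woo \cite{CHW} replaces part of a product-form network by a flow-equivalent server without changing the stationary distribution of the rest; see \cite{Bou} for general chains. For transient quantities the replacement has been used as an approximation \cite{Ang}. Lyapunov criteria for a single queue in an interactive environment are given in \cite{OKDK}. The convergence results in \cite{PSS,PSBS} need a stable dominating queue and a uniformly ergodic environment. We need neither, but we do require the environment to keep pace with the network in every state.

In coarse-graining, $\Nb$ is called the effective dynamics \cite{LL}. The closest results known to us are those of Hilder and Sharma \cite{HS}; see also \cite{HMS}. For finite chains they bound the relative entropy between the one-time distributions of $N$ and $\Nb$, under a logarithmic Sobolev inequality for $\pi_u$ and with constants depending on the generator. For reversible chains, spectral gaps, asymptotic variances and subgeometric bounds have been compared through Dirichlet forms \cite{MR,QJW,PRSW}. Without reversibility, resolvent comparisons control variances after a Laplace transform in time \cite{QV}. However, the Dirichlet form does not determine the convergence rate of a non-reversible chain; see \cite{KM} and Example \ref{ex-loops}.

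Our proof follows the evolution of an integral of powers of two functions. This device is familiar from hypercontractivity and its reverse form \cite{Gross,MOS}, Brascamp--Lieb inequalities \cite{CLL}, and the integral maximum principle \cite{Gri}. Here we pair the forward equation of one process with the backward equation of the other. The mismatch between the two generators turns out to be quadratic, and the dissipation of the environment absorbs it.

\subsection{Organization of the article}
Sections \ref{s-jump} and \ref{s-diff} give the results and examples for the two models. Section \ref{s-exit} treats exit times, and Section \ref{s-rate} treats convergence to stationarity. Appendix A proves the main inequalities. Appendix B contains four lemmas on rates.

\subsection{Notation}
The mean and variance under $\pi_u$ are $\av\cdot_u$ and $\Var_u$. Functions on $S$ are also regarded as functions on $S\times\Z$. We put $\|\mu\|_{\rm TV}=\sup_B|\mu(B)|$ and denote the transition kernel of $X$ by $P^t$. A bar marks the corresponding object for $\Nb$. Positive constants $c,C$ may change from line to line.

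\section{Jump Environment}\label{s-jump}

\subsection{Model construction}
The following conditions are in force throughout the paper. The space $\Z$ is Polish. The process $X$ is c\`adl\`ag, strong Markov and non-explosive, with stationary distribution $\pi$. All $w_u$ are positive and $\Nb$ is irreducible. There are numbers $q_u>0$ with
\[
\sum_{v\ne u}\lambda(u,v;z)\le q_u,\qquad\sum_uw_uq_u<\infty .
\]
The mean flows $c_{uv}=w_u\bar\lambda(u,v)$ satisfy $\sum_vc_{uv}=\sum_vc_{vu}\le w_uq_u$. Hence $\Nb$ is positive recurrent with stationary distribution $w$.

In this section $\mathcal G_uh(z)=\int(h(z')-h(z))\tau_u(z,dz')$, where $\tau_u(z,\Z)/q_u$ is bounded. Put
\[
\mathcal E_u(h)=\iint\big(h(z')-h(z)\big)^2\,\pi_u(dz)\,\tau_u(z,dz').
\]
We do not assume that $\pi_u$ is invariant for $\mathcal G_u$.

\subsection{Main results on additive functionals}

\begin{assumption}\label{A1}
There are $\Lambda\ge1$ and $\gamma>0$ such that, for all $u,v,z$ and bounded $h$,
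\[
\lambda(u,v;z)\le\Lambda\bar\lambda(u,v),\qquad\mathcal E_u(h)\ge\gamma q_u\Var_u(h).
\]
\end{assumption}

\begin{assumption}\label{A2}
The set $\Z$ has $d<\infty$ points, and there is $\delta\in(0,1]$ with the following property. For every $u$, we have $\tau_u(z,\Z)\le q_u/\delta$, and the transitions with $\tau_u(z,z')\ge\delta q_u$ form a strongly connected graph on $\Z$.
\end{assumption}

\begin{theorem}\label{thm-jump}
{\rm(a)} Under Assumption \ref{A1}, inequality \eqref{U} holds for every additive functional with $p=4+8\Lambda^2/\gamma$. It holds with any prescribed $p>1$ once $\gamma$ exceeds a constant depending only on $p$ and $\Lambda$.

{\rm(b)} Assumption \ref{A2} implies Assumption \ref{A1}. Under it, both \eqref{U} and \eqref{L} hold for every additive functional, with $p$ depending only on $d$ and $\delta$.
\end{theorem}

\begin{remark}
Assumption \ref{A1} can be checked without knowing $\pi$. Its first part holds if $\sup_z\lambda(u,v;z)\le\Lambda\inf_z\lambda(u,v;z)$. Its second part holds if $\tau_u(z,\cdot)\ge\gamma q_u\varrho_u$ for some probability measures $\varrho_u$. The proof also allows a transition of the network to trigger a simultaneous jump of the environment, as in \cite{OKDK}. \hfill$\Box$
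\end{remark}

\begin{corollary}\label{cor}
Suppose that \eqref{U} and \eqref{L} hold for all additive functionals.
\begin{itemize}
\item[(a)] If $\E e^{\theta A(\Nb)}<\infty$ for $\theta$ near zero, then $p^{-1}\Var A(\Nb)\le\Var A(N)\le p\Var A(\Nb)$.
\item[(b)] The Chernoff exponent $I(x)=\sup_\theta(\theta x-\log\E e^{\theta A(N)})$ satisfies $p^{-1}\bar I\le I\le p\bar I$.
\item[(c)] For any sets $D_j\subset S$, the probability $Q=\PP(N(t_j)\in D_j,\ j\le k)$ satisfies $\bar Q^{\,p}\le Q\le\bar Q^{1/p}$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply the inequalities to $\theta A$. Since $A(N)$ and $A(\Nb)$ have the same mean, expansion at $\theta=0$ gives (a). Taking Legendre transforms gives (b). For (c), take $W_j=-n\mathbf 1_{S\setminus D_j}$ and let $n\to\infty$.
\end{proof}

\subsection{Examples}

\begin{example}
Take a stable Markovian network with bounded rates and any routing or priority rule. Let its finitely many servers fail and be repaired at rates which depend arbitrarily on the queue lengths and stay between two positive constants. Then Assumption \ref{A2} holds. Service rates may vanish during failures, and no product form is needed.
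\end{example}

\begin{example}
Let $N$ switch between two states at rate $z\in\{1,2\}$, and let $Z$ switch at rate $\gamma/2$. Assumption \ref{A1} holds with $q_u=\Lambda=2$. The number of jumps of $N$ up to time $t$ has variance asymptotic to $(\frac32+\frac1{2\gamma})t$, against $\frac32t$ for $\Nb$. Hence \eqref{U} forces $p\ge1+1/(3\gamma)$. The order $1/\gamma$ in Theorem \ref{thm-jump}(a) is therefore optimal as $\gamma\to0$.
\end{example}

\section{Diffusive Environment}\label{s-diff}

\subsection{Joint generator}
For each $z$, let $(r_u(z))_{u\in S}$ be a positive solution of the balance equations for the rates $\lambda(\cdot,\cdot;z)$. The time-reversed rates are $\lambda^*(u,v;z)=r_v(z)\lambda(v,u;z)/r_u(z)$. Let $\nu$ be a probability measure on $\Z=\Z_1\times\dots\times\Z_m$, and put
\[
\pi(\{u\},dz)=\Xi^{-1}r_u(z)\nu(dz),\qquad\Xi=\sum_u\int r_u\,d\nu<\infty .
\]
We suppose that $\pi_u=\pi_{u,1}\otimes\dots\otimes\pi_{u,m}$. While $N=u$, the components of $Z$ move independently. The $i$th is a c\`adl\`ag Markov process, for example a reflected jump diffusion, with semigroup $S_{u,i}^t$ and stationary distribution $\pi_{u,i}$. Both terms of \eqref{gen} then preserve $\pi$.

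The construction of \cite{PSS} has $m=1$ and $\mathcal G_u=\beta_ur_u^{-1}\mathcal A$, where $\mathcal A$ has stationary distribution $\nu$.

\subsection{Main results on additive functionals}

\begin{assumption}\label{A3}
There are $\Lambda\ge1$, $\gamma>0$ and $q_{u,i}\in(0,q_u]$ such that the following hold.
\begin{itemize}
\item[(i)] Each function $\lambda(u,v;\cdot)$ and $\lambda^*(u,v;\cdot)$ depends on at most one component of $z$, and its supremum is at most $\Lambda$ times its infimum.
\item[(ii)] The sum over $v$ of those rates $\lambda(u,v;z)$ which depend on $z_i$ is at most $q_{u,i}$. The same holds for $\lambda^*$.
\item[(iii)] $\Var_{\pi_{u,i}}(S_{u,i}^th)\le e^{-\gamma q_{u,i}t}\Var_{\pi_{u,i}}(h)$ for all bounded $h$ and $t\ge0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm-diff}
Under Assumption \ref{A3}, inequality \eqref{U} holds for every additive functional with $p=4+8\Lambda^2/\gamma$. If the semigroups $S^t_{u,i}$ are reversible, then \eqref{L} holds with $p=4+16\Lambda^5/\gamma$. In both statements any prescribed $p>1$ may be used once $\gamma$ exceeds a constant depending only on $p$ and $\Lambda$.
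\end{theorem}

\subsection{Examples}
Let $\mathcal A$ be reversible, with $\Var_\nu(e^{t\mathcal A}h)\le e^{-\gamma_0t}\Var_\nu(h)$. Reflected Brownian motion with negative drift and the reflected Ornstein--Uhlenbeck process on a half-line both qualify, although neither is uniformly ergodic. A time change preserves the Dirichlet form, so $\beta r^{-1}\mathcal A$ satisfies the same bound with constant $\gamma_0\beta/\sup r$.

\begin{example}
Take an open Jackson network whose arrival, service and routing rates depend on one environment $z$. Suppose that each transition rate vanishes identically or stays between two positive constants, and that the loads $\rho_j(z)$ lie in $[c,1)$. Put $r_u=\prod_j\rho_j^{u_j}$ and $\mathcal G_u=\beta_ur_u^{-1}\mathcal A$. If $\Xi<\infty$ and $\inf_u\beta_u>0$, then Assumption \ref{A3} holds, and
\[
\bar\lambda(u,v)=\int\lambda(u,v;z)r_u(z)\,\nu(dz)\Big/\int r_u\,d\nu .
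\]
These rates do not involve $\beta_u$, and they involve $\mathcal A$ only through $\nu$. By Theorem \ref{thm-rate} below, the convergence rates of the ergodic joint process have the same insensitivity.
\end{example}

\begin{example}\label{ex-local}
Take an open Jackson network with $m$ nodes, fixed arrival rates and routing, and throughputs $\theta_i$. Node $i$ has its own environment $z_i$. When it holds $n\ge1$ customers, it serves at rate $\mu_i(n,z_i)\in[1/K,K]$. When it holds $n\ge0$ customers, $z_i$ has generator $\beta_{i,n}r_{i,n}^{-1}\mathcal A$, where
\[
r_{i,n}(z_i)=\prod_{k=1}^n\frac{\theta_i}{\mu_i(k,z_i)},\qquad\beta_{i,n}\ge\sup r_{i,n}.
\]
Suppose that $\Xi<\infty$. The reversed network has the same service rates, so Assumption \ref{A3} holds with $\Lambda=K^2$, $q_{u,i}=K$ and $\gamma=\gamma_0/K$. Hence $p$ does not depend on the number of nodes. The chain $\Nb$ is an ordinary Jackson network with load-dependent service rates.
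\end{example}

\begin{example}\label{ex-kpz}
In Example \ref{ex-local}, take a tandem line with arrival rate $\rho<1$ and $\mu_i(n,z)=h_{n-1}(z)/h_n(z)$. Here $h_0=1$, and the $h_n$ are any probability densities with respect to $\nu$ lying between two fixed positive constants. Then $\Nb$ is a line of M/M/1 queues with unit service rates, that is, a segment of the stationary totally asymmetric zero-range process.

Let $m=\lfloor(1-\rho)^2t\rfloor$. Let $J_t$ be the number of arrivals in $[0,t]$ minus the number of customers present at time $t$. For $\Nb$ this is the current across a characteristic. Bal\'azs and Komj\'athy \cite{BK} proved that its variance lies between two positive multiples of $t^{2/3}$ for large $t$. By Corollary \ref{cor}(a), the interactive line also satisfies
\[
ct^{2/3}\le\Var J_t\le Ct^{2/3}\qquad\text{for all large }t.
\]
The service rates need not be monotone in $n$.
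\end{example}

\section{Exit Times}\label{s-exit}

We speak of the \emph{one-sided case} when Assumption \ref{A1} or \ref{A3} holds. We speak of the \emph{two-sided case} when Assumption \ref{A2} holds, or when Assumption \ref{A3} holds with reversible $S^t_{u,i}$. For $D\subset S$, let $U_D(t)=\PP(N(s)\in D\text{ for all }s\le t)$. Corollary \ref{cor}(c) loses a power $p$ in such probabilities. A constant change of time removes almost all of this loss.

\begin{theorem}\label{thm-exit}
In the one-sided case, for each $\varepsilon\in(0,1)$ there is $C$, depending only on $\varepsilon$ and the constants in the assumption, such that
\[
U_D(Ct)\le\bar U_D(t)^{1-\varepsilon}\qquad\text{for all }D\subset S,\ t\ge0.
\]
In the two-sided case, also $\bar U_D(Ct)\le U_D(t)^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Let $g_t(x)$ be the probability that $N$ stayed in $D$ during $[0,t]$, given $X(t)=x$. Let $f_t(x)$ be the probability of the same event given $X(0)=x$. Put $H(t)=\int g_t^2d\pi$.

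Apply Proposition \ref{prop}(a) of Appendix A with $a=2$ and initial function $g_s$, and let $V$ decrease to $-\infty$ outside $D$. This gives $H(s+t)\le\int g_s^2\bar f_t^{\,b}d\pi$, for some $b\in(0,1)$ depending only on the constants in the assumption. The Markov property gives $U_D(s+t)=\int g_tf_s\,d\pi$. All these functions lie in $[0,1]$, so H\"older's inequality yields
\begin{equation}\label{iter}
H(s+t)\le H(s)^{1-b}\,\bar U_D(t)^b,\qquad U_D(s+t)\le U_D(s)^{1/2}H(t)^{1/2}.
\end{equation}
By induction, $H(kt)\le\bar U_D(t)^{1-(1-b)^k}$ and $U_D(kt)\le H(t)^{1-2^{-k}}$. Take $C=k^2$ with $k$ large. In the two-sided case, Proposition \ref{prop}(b) gives \eqref{iter} with the processes interchanged.
\end{proof}

\section{Convergence to Stationarity}\label{s-rate}

We measure convergence by
\[
\Delta(t)=\int\|P^t(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx),
\]
and call $X$ \emph{ergodic} if $\Delta(t)\to0$. This is automatic when $X$ is an irreducible countable chain. Any initial distribution $\mu\le C\pi$ satisfies $\|\mu P^t-\pi\|_{\rm TV}\le C\Delta(t)$. In the countable case this covers every initial state.

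A \emph{rate} is a function $\psi=e^{-M}$, where $M$ is continuous, concave and increasing from $M(0)=0$ to infinity, and differentiable on $(0,\infty)$ with $\inf_tM'(2t)/M'(t)>0$. The last condition is that of Coulhon \cite{Cou}. Examples are $e^{-t^\alpha}$ and $\exp(-c\log^\alpha(1+t))$ for $0<\alpha\le1$; these include the exponential and all polynomial rates. We write $h\lesssim\psi$ if $h(t)\le C\psi(ct)$ for some $c,C>0$ and all $t\ge0$.

\begin{theorem}\label{thm-rate}
Let $X$ be ergodic and let $\psi$ be a rate. In the one-sided case, $\bar\Delta\lesssim\psi$ implies $\Delta\lesssim\psi$. In the two-sided case, these two statements are equivalent.
\end{theorem}

\begin{proof}
Fix $o\in S$. Steps 1--3 assume that $\bar\Delta\lesssim\psi$.

\emph{Step 1.} By ergodicity, the chain $(X(n))_{n\ge0}$ is $\pi$-irreducible on an absorbing set of full measure. For such a chain, every set of positive measure contains a small set of positive measure \cite[Theorem 5.2.2]{MT}. So there are a set $B\subset\{o\}\times\Z$ with $\pi(B)>0$, an integer $t_0\ge1$, a number $\epsilon\in(0,1)$ and a probability measure $\varrho$ such that $P^{t_0}(x,\cdot)\ge\epsilon\varrho$ on $B$. By inner regularity we may take $B$ compact. Stationarity gives $\varrho\le C\pi$.

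\emph{Step 2.} Take $\eta$ from Proposition \ref{prop}(c), and put
\[
\chi(t)=\E\exp\Big(-\int_0^t\mathbf 1_B(X(s))ds\Big),\qquad\bar\chi(t)=\E\exp\Big(-\eta\int_0^t\mathbf 1_{\{o\}}(\Nb(s))ds\Big).
\]
Let a clock ring at rate $\eta$ while $\Nb=o$. Attach to $\Nb(n)$ the indicator that it rang during $(n-1,n]$. Lemma \ref{L3}, applied to this chain, gives $\bar\chi\lesssim\psi$. By Proposition \ref{prop}(c), the derivation of \eqref{iter} applies with $\chi,\bar\chi$ in place of $U_D,\bar U_D$. Two applications of Lemma \ref{L1} give $\chi\lesssim\psi$.

\emph{Step 3.} Start a trial of length $t_0$ whenever $X$ is in $B$ and no trial is running. By the usual splitting of $P^{t_0}$, each trial succeeds with conditional probability $\epsilon$, and a successful trial ends in a state with law $\varrho$. Let $\zeta$ be the end of the first successful trial, and put $F(t)=\PP(\zeta>t)$.

If $X$ spends more than $(j+2)t_0$ time units in $B$ during $[s,s+t]$, then at least $j$ complete trials lie in $(s,s+t]$. Hence, for every integer $j\ge0$,
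\[
F(s+t)\le(1-\epsilon)^jF(s)+e^{(j+2)t_0}\chi(t).
\]
If $F(s)\ge\chi(t)$, take $j=\lfloor\log(F(s)/\chi(t))/(2t_0)\rfloor$. This gives $F(s+t)\le CF(s)^{1-\kappa}\chi(t)^\kappa$ with $\kappa=\epsilon/(2t_0)$. The same bound is trivial if $F(s)<\chi(t)$. Lemma \ref{L1} gives $F\lesssim\psi$, and Lemma \ref{L4} gives $\Delta\lesssim\psi$.

\emph{Step 4.} Conversely, suppose that $\Delta\lesssim\psi$ in the two-sided case, and let $D=S\setminus\{o\}$. Lemma \ref{L3} gives $U_D\lesssim\psi$. The interchanged form of \eqref{iter} and Lemma \ref{L1} give $\bar U_D\lesssim\psi$. Now apply Lemma \ref{L4} to $\Nb$, with $\zeta$ the hitting time of $o$.
\end{proof}

\begin{example}\label{ex-loops}
Let $S$ consist of a state $o$ and, for each $\ell\ge1$, a loop through $o$ with $\ell$ further states. When $z=+$, the network enters loop $\ell$ at rate $2^{-\ell}$ and moves around it clockwise at rate one. When $z=-$, it does the same counterclockwise. Both frozen chains are exponentially ergodic. They share the invariant measure equal to $1$ at $o$ and to $2^{-\ell}$ at the other states of loop $\ell$.

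Let $Z$ switch autonomously, with stationary probabilities $\nu_\pm>0$. Assumption \ref{A2} holds, and $\Nb$ moves clockwise at rate $\nu_+$ and counterclockwise at rate $\nu_-$. If $\nu_+\ne\nu_-$, then $\Nb$ avoids $o$ on loop $\ell$ for a time $t\ge C\ell$ with probability at most $e^{-ct}$. If $\nu_+=\nu_-$, this probability lies between $ce^{-Ct/\ell^2}$ and $Ce^{-ct/\ell^2}$ for a uniform starting point. Sum over $\ell$ and use Lemmas \ref{L3} and \ref{L4} and Theorem \ref{thm-rate}.

It follows that $X$ converges exponentially when $\nu_+\ne\nu_-$. When $\nu_+=\nu_-$, it has rate $e^{-t^\alpha}$ if and only if $\alpha\le1/3$. The Dirichlet form of $\Nb$ is the same in all these cases.
\end{example}

\begin{example}\label{ex-mod}
Keep the same $S$ and let $\Z=\{1,2,\dots\}$. From $o$ the network enters loop number $z$ at rate one and moves clockwise. The environment is redrawn from the law $(2^{-\ell})$ at rate one while $N=o$, and is frozen otherwise. The second part of Assumption \ref{A1} holds, and $\Nb$ is the exponentially ergodic clockwise chain.

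However, $X$ circles loop $\ell$ another $k$ times without a redraw with probability $2^{-k}$, which takes time about $k\ell$. So the hitting time of $\{z=1\}$ has no exponential moment. By Lemma \ref{L3}, $X$ does not converge exponentially. Thus the bound $\Lambda$ cannot be dropped.
\end{example}

\section{Appendix}

\subsection{Appendix A: Proofs of Theorems \ref{thm-jump} and \ref{thm-diff}}
We first check that Assumption \ref{A2} implies Assumption \ref{A1}. If $\tau_u(z,z')\ge\delta q_u$, then the balance equation at $(u,z')$ gives $\pi_u(z')\ge\frac12\delta^2\pi_u(z)$. Hence
\[
\pi_u(z)\ge\kappa:=d^{-1}(\delta^2/2)^d\qquad\text{for all }u,z,
\]
and we may take $\Lambda=1/\kappa$. Following a path from a minimum of $h$ to a maximum gives $\mathcal E_u(h)\ge\kappa\delta q_u(\max h-\min h)^2/d$. So we may take $\gamma=\kappa\delta/d$.

Fix $1<a\le2$ and $0<b<1$, and put
\[
p=a/b,\qquad\alpha=1/(1-b),\qquad\alpha'=1/(a-1).
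\]
Let $A$ be an additive functional on $[0,t]$ whose functions $W_j,V_s,\phi_s$ have finite support. For a bounded $g\ge0$, define
\[
g_t(x)=\E\big[g(X(0))e^{A(N)}\mid X(t)=x\big],\qquad f(x)=\E_xe^{pA(N)}.
\]
Define $\bar g_t$ and $\bar f$ in the same way for $\Nb$, starting from a bounded $\bar g\ge0$ on $S$.

\begin{proposition}\label{prop}
{\rm(a)} In the one-sided case, suppose that
\begin{equation}\label{C1}
4(\alpha-1)\Lambda^{\alpha\vee2}<(a-1)\gamma .
\end{equation}
Then $\int g_t^a\,d\pi\le\int g^a\bar f^{\,b}\,d\pi$.

{\rm(b)} We have $\int\bar g_t^{\,a}\,d\pi\le\int\bar g^{\,a}f^b\,d\pi$ in each of the following situations: Assumption \ref{A2} holds, $a=2$ and $1/b\ge2d+4d^2/(\kappa\delta)$; or Assumption \ref{A3} holds with reversible $S_{u,i}^t$ and
\begin{equation}\label{C2}
4(\alpha'+1)\Lambda^{\alpha'+4}<(1/b-1)\gamma .
\end{equation}

{\rm(c)} In the setting of {\rm(a)}, let $a=2$, and let $B\subset\{o\}\times\Z$ have $\pi(B)>0$. There is $\eta>0$ such that the conclusion of {\rm(a)} holds for all $t$ and $g$ when $e^{A(N)}$ is replaced by $\exp(-\int_0^t\mathbf 1_B(X)ds)$ and $e^{pA(\Nb)}$ by $\exp(-\eta\int_0^t\mathbf 1_{\{o\}}(\Nb)ds)$.
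\end{proposition}

\begin{proof}
In Steps 1--5 the environment is a jump process with $\tau_u(z,\Z)/q_u$ bounded. Step 6 removes this restriction under Assumption \ref{A3}.

\emph{Step 1: preliminaries.} In the setting of Section \ref{s-jump}, put $m=1$ and $q_{u,1}=q_u$. Let $E_i$ denote integration over $z_i$ under $\pi_u$, and put $\Var_{u,i}(h)=\av{(h-E_ih)^2}_u$. In both settings,
\begin{equation}\label{poin}
\mathcal E_u(h)\ge\gamma\sum_iq_{u,i}\Var_{u,i}(h).
\end{equation}
Let $h>0$. Let $\theta$ depend only on $z_i$, with $0\le\theta\le\Lambda$ and $\av\theta_u=1$. Then $\av{(\theta-1)h}_u=\av{(\theta-1)(h-(E_i\sqrt h)^2)}_u$. Factor the difference of squares and use the Cauchy--Schwarz inequality. The ratio $y=\av{\theta h}_u/\av h_u$ then satisfies
\begin{equation}\label{cov}
\av h_u(y-1)^2\le4\Lambda^2\Var_{u,i}(\sqrt h).
\end{equation}
For $k>1$ put
\[
\Phi_k(y)=(y^k-1)/k-(y-1).
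\]
We have $\Phi_k(1)=\Phi_k'(1)=0$ and $\Phi_k''(y)=(k-1)y^{k-2}$.

Let $\mathsf F(dx,dx')$ be the stationary intensity of all jumps of $X$, from $x=(u,z)$ to $x'=(v,z')$. It is a finite measure with equal marginals. The jumps from $u$ to $v\ne u$ have mass $c_{uv}$.

We may assume that $g$ and $\bar g$ are bounded away from zero. Define $g_s,\bar g_s$ from the part of $A$ in $[0,s]$. Define $f_s,\bar f_s$ from the part in $(s,t]$, conditioning on the state at time $s$. The jump rates of $X$ and of its time reversal are $O(q_u)$, and $A$ has finite support. So these four functions lie between two positive constants. They satisfy the Kolmogorov equations used below, with derivatives $O(1+q_u)$. This justifies differentiation under the integral sign.

\emph{Step 2: proof of {\rm(a)}.} Put $h=g_s^a$, $\omega=\bar f_s^{\,b}$ and $\Psi(s)=\int h\omega\,d\pi$. At a time $t_j$, the function $h$ is multiplied by $e^{aW_j}$ and $\omega$ by $e^{-pbW_j}$. Since $pb=a$, the value of $\Psi$ does not change. It therefore suffices to show that $\Psi'\le0$ between these times. The terms containing $V_s$ cancel for the same reason.

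Write $\phi=\phi_s(u,v)$ and $R_{uv}=e^{p\phi}\bar f_s(v)/\bar f_s(u)$. The forward equation for $g_s$ and the backward equation for $\bar f_s$ give
\[
\Psi'=\iint\omega(v)\,a\,g_s(x')^{a-1}\big(e^\phi g_s(x)-g_s(x')\big)\,d\mathsf F-b\sum_{u\ne v}c_{uv}\,\omega(u)\av h_u(R_{uv}-1).
\]
For $\xi,\xi'\ge0$, the weighted arithmetic-geometric mean inequality gives
\[
a\,\xi'^{\,a-1}(\xi-\xi')\le\xi^a-\xi'^{\,a}-(a-1)\big(\xi^{a/2}-\xi'^{\,a/2}\big)^2.
\]
Use this with $\xi=e^\phi g_s(x)$ and $\xi'=g_s(x')$, keeping the last term only for jumps with $u=v$. Since the marginals of $\mathsf F$ agree, $\omega(v)h(x')$ may be replaced by $\omega(u)h(x)$ under the integral. Also $e^{a\phi}\omega(v)=\omega(u)R_{uv}^b$. We obtain
\[
\Psi'\le\sum_{u\ne v}c_{uv}\,\omega(u)\av h_u\big[y_{uv}(R_{uv}^b-1)-b(R_{uv}-1)\big]-(a-1)\sum_uw_u\omega(u)\,\mathcal E_u(\sqrt h),
\]
where $y_{uv}=\av{\theta h}_u/\av h_u\le\Lambda$ and $\theta=\lambda(u,v;\cdot)/\bar\lambda(u,v)$.

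Young's inequality $yR^b\le bR+(1-b)y^\alpha$ bounds the bracket by $\Phi_\alpha(y_{uv})$, whatever the value of $R_{uv}$. On $[0,\Lambda]$ we have
\[
\Phi_\alpha(y)\le(\alpha-1)\Lambda^{(\alpha-2)^+}(y-1)^2.
\]
For $\alpha\ge2$ this is Taylor's formula. For $\alpha\le2$ it follows from $y^\alpha\le(2-\alpha)y+(\alpha-1)y^2$. Transitions with a constant rate have $y_{uv}=1$. Those from $u$ whose rate depends on $z_i$ have total flow at most $w_uq_{u,i}$. So \eqref{cov} and \eqref{poin} give
\begin{equation}\label{slack}
\Psi'\le-\big[(a-1)\gamma-4(\alpha-1)\Lambda^{\alpha\vee2}\big]\sum_{u,i}w_u\omega(u)q_{u,i}\Var_{u,i}(\sqrt h)\le0 .
\end{equation}

\emph{Step 3: proof of {\rm(c)}.} Repeat Step 2 with $\phi=0$. The two killing terms add
\[
w_o\omega(o)\big(b\eta\av{g_s^2}_o-2\av{\mathbf 1_Bg_s^2}_o\big)
\]
to the right side of \eqref{slack}. By the Efron--Stein inequality $\Var_o\le\sum_i\Var_{o,i}$, that right side is at most $-cw_o\omega(o)\Var_o(g_s)$. Moreover $\av{g_s^2}_o\le C(\av{\mathbf 1_Bg_s^2}_o+\Var_o(g_s))$, because $\pi(B)>0$. Hence $\Psi'\le0$ for small $\eta$.

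\emph{Step 4: reduction of {\rm(b)}.} Now put $G=\bar g_s$, $\omega=f_s^b$ and $\Psi(s)=\int G^a\omega\,d\pi$. The contributions of $W_j$ and $V_s$ cancel as before. With $R=e^{a\phi}\omega(x')/\omega(x)$,
\[
\Psi'=\sum_{u\ne v}c_{uv}\av\omega_v\,aG(v)^{a-1}\big(e^\phi G(u)-G(v)\big)-\iint G(u)^a\omega(x)\,b\big(R^{1/b}-1\big)\,d\mathsf F.
\]
Write $b(R^{1/b}-1)=R-1+\Phi_{1/b}(R)$, and keep the nonnegative last term only when $u=v$. Replace $G(u)^a\omega(x)$ by $G(v)^a\omega(x')$ in the term coming from $-1$. Put $\xi=e^\phi G(u)/G(v)$, and let $y_{uv}\av\omega_v$ be the mean of $\omega(x')$ over the jumps from $u$ to $v$. Then
\[
\Psi'\le\sum_vG(v)^a\Big\{\sum_{u\ne v}c_{uv}\av\omega_v\big[a(\xi-1)-y_{uv}(\xi^a-1)\big]-w_v\mathcal D_v\Big\},
\]
where
\[
\mathcal D_v=\iint\omega(v,z)\,\Phi_{1/b}\Big(\frac{\omega(v,z')}{\omega(v,z)}\Big)\pi_v(dz)\,\tau_v(z,dz').
\]
The maximum of the square bracket over $\xi>0$ is $\Upsilon(y_{uv})$, where $\Upsilon(y)=(y^{-\alpha'}-1)/\alpha'+y-1$. It remains to prove, for each $v$, that
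\begin{equation}\label{fibre}
\sum_{u\ne v}c_{uv}\av\omega_v\Upsilon(y_{uv})\le w_v\mathcal D_v .
\end{equation}

\emph{Step 5: proof of \eqref{fibre}.} Suppose first that Assumption \ref{A2} holds and $a=2$, so that $\Upsilon(y)=(y-1)^2/y$. Let $\omega_0$ and $L\omega_0$ be the minimum and maximum of $\omega(v,\cdot)$. Both $\av\omega_v$ and $y_{uv}\av\omega_v$ lie between them. So the left side of \eqref{fibre} is at most $w_vq_v\omega_0(L-1)^2$.

On a path from the minimum to the maximum, some transition of rate at least $\delta q_v$ multiplies $\omega$ by at least $L^{1/d}$. For $R\ge1$ and $k\ge2d$, comparison of second derivatives gives $\Phi_k(R)\ge(k-1)(R^d-1)^2/(4d^2)$. Hence
\[
\mathcal D_v\ge\kappa\delta q_v\,\omega_0\,\frac{1/b-1}{4d^2}(L-1)^2\ge q_v\omega_0(L-1)^2.
\]

Suppose next that Assumption \ref{A3} holds. Then $y_{uv}=\av{\theta\omega}_v/\av\omega_v$, where $\theta=\lambda^*(v,u;\cdot)/\av{\lambda^*(v,u;\cdot)}_v$ lies in $[1/\Lambda,\Lambda]$. For $y\ge1/\Lambda$, Taylor's formula gives $\Upsilon(y)\le\frac12(\alpha'+1)\Lambda^{\alpha'+2}(y-1)^2$. Also $c_{uv}=w_v\av{\lambda^*(v,u;\cdot)}_v$. By \eqref{cov}, the left side of \eqref{fibre} is at most
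\[
2(\alpha'+1)\Lambda^{\alpha'+4}\,w_v\sum_iq_{v,i}\Var_{v,i}(\sqrt\omega).
\]
For $R\ge1$, comparison of second derivatives gives $\Phi_k(R)\ge(k-1)(\sqrt R-1)^2$. By reversibility, the jumps that increase $\omega$ carry half of $\mathcal E_v(\sqrt\omega)$. Thus $\mathcal D_v\ge\frac12(1/b-1)\mathcal E_v(\sqrt\omega)$. Now \eqref{poin} and \eqref{C2} give \eqref{fibre}.

\emph{Step 6: general product-form environments.} Replace the generator of the $i$th component by $(q_u/\varepsilon)(S_{u,i}^{\varepsilon/q_u}-I)$. This is a jump environment with the same $\pi$ and the same $\Nb$, and it is reversible if the original one is. By Assumption \ref{A3}(iii), it satisfies \eqref{poin} with $\gamma(1-\gamma\varepsilon/4)$ in place of $\gamma$. Conditions \eqref{C1} and \eqref{C2} are strict, so Steps 1--5 apply for all small $\varepsilon$, with one value of $\eta$.

Kill the process when $N$ leaves a finite set $D$. Between consecutive times at which the coefficients of $A$ change, the weighted killed semigroup on $L^2(\pi)$ is generated by the environment generator plus an operator that does not depend on $\varepsilon$. This operator is bounded, because the total forward and reversed rates are bounded on $D$. The environment generators converge on the domain of the original one. By the Trotter--Kato theorem \cite[Theorem 1.6.1]{EK}, the semigroups converge strongly as $\varepsilon\to0$. Thus the killed versions of $f$ converge strongly, and those of $g_t$ converge weakly.

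Killing decreases $g_t$, and $\int g_t^ad\pi$ is weakly lower semicontinuous. So (a) and (c) follow on letting $\varepsilon\to0$ and then $D\uparrow S$. For (b), the probability of killing by time $t$ is at most $\sum_{u\notin D}w_u(1+tq_u)$, and $\E e^{2pA(N)}$ is bounded uniformly in $\varepsilon$. By the Cauchy--Schwarz inequality, the functions $f$ without killing converge in $L^1(\pi)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-jump} and \ref{thm-diff}]
Take $g=1$. Proposition \ref{prop}(a) and Jensen's inequality give
\[
\E e^{A(N)}=\int g_t\,d\pi\le\Big(\int\bar f^{\,b}d\pi\Big)^{1/a}\le\big(\E e^{pA(\Nb)}\big)^{1/p}.
\]
Part (b) gives \eqref{L} in the same way. For a general $A$, restrict the positive parts of $W_j,V_s,\phi_s$ to one finite set and the negative parts to another. Enlarge the second set using dominated convergence, and then the first using monotone convergence.

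With $a=2$ and $b=2/p$, the stated values of $p$ satisfy \eqref{C1} and \eqref{C2}, respectively. Given any $p>1$, put $a=\min(2,\sqrt p)$ and $b=a/p$; then both conditions hold for large $\gamma$. Finally, \eqref{U} and \eqref{L} remain true when $p$ is increased, so a common exponent can be used.
\end{proof}

\subsection{Appendix B: Lemmas on rates}
Here $\psi=e^{-M}$ is a rate; so are $\psi(c\,\cdot)$ and $\psi^{1/2}$. The last two lemmas are forms of the classical link between regeneration and convergence \cite{NT}. We prove them because we need the bounds without loss in the rate.

\begin{lemma}\label{L1}
Let $F:[0,\infty)\to[0,1]$ satisfy $F(s+t)\le F(s)^{1-b}\chi(t)^b$ for all $s,t\ge0$, where $0<b<1$ and $\chi\lesssim\psi$. Then $F\lesssim\psi$.
\end{lemma}

\begin{proof}
After rescaling $\psi$, we have $\chi\le C\psi$ with $C\ge1$. Then $L=\log(C/F)$ is nonnegative and $L(s+t)\ge(1-b)L(s)+bM(t)$. Choose $\epsilon\le1/4$ such that $2\epsilon M'(y/2)\le bM'(2y)$ for all $y>0$. We claim that $L(t)\ge M(\epsilon t)-1$. This holds for small $t$. If it holds at $(1-2\epsilon)t$, then with $y=\epsilon t$,
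\[
L(t)\ge(1-b)\big(M(y-2\epsilon y)-1\big)+bM(2y)\ge M(y)-1-2\epsilon yM'(y/2)+byM'(2y).
\]
So it holds at $t$, and the claim follows by induction.
\end{proof}

\begin{lemma}\label{L2}
Let $\xi\ge0$ be a random variable with $\PP(\xi>t)\lesssim\psi$. Let a measurable $F:\mathbb R\to[0,1]$ satisfy $F(t)\le\theta\,\E F(t-\xi)$ for $t\ge t_0$, where $0<\theta<1$. Then $F\lesssim\psi$.
\end{lemma}

\begin{proof}
Iteration gives $F(t_0+x)\le\sum_{k\ge1}\theta^k\PP(\xi_1+\dots+\xi_k>x)$ for independent copies $\xi_j$ of $\xi$. We may assume that $\PP(\xi>x)\le C\psi(x)$ with $C\ge1$. Fix $y>0$ and put $\eta=M(y)/y$. By concavity, $\PP(\xi\wedge y>x)\le Ce^{-\eta x}$. Hence
\[
\E e^{\epsilon\eta(\xi\wedge y)}\le C^\epsilon/(1-\epsilon)\le\theta^{-1/2}
\]
for a small $\epsilon$ that does not depend on $y$. Taking $y=\epsilon x$ gives $\PP(\xi_1+\dots+\xi_k>x)\le(kC+\theta^{-k/2})\psi(\epsilon x)$. Sum over $k$.
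\end{proof}

\begin{lemma}\label{L3}
Let a stationary discrete-time Markov chain satisfy $\Delta(n)\lesssim\psi$. Then the hitting time of any set of positive stationary measure has tail $\lesssim\psi$.
\end{lemma}

\begin{proof}
Assume that $\Delta\le C\psi$. The distance $d_x(n)=\|P^n(x,\cdot)-\pi\|_{\rm TV}$ is nonincreasing in $n$. Let $n_j$ be the first $n$ with $\psi(n)\le4^{-j}$. Then $\sum_j2^jd_x(n_j)$ is $\pi$-integrable. So the given set has a subset $B$ of positive measure on which $d_x(n)\le C\psi(n)^{1/2}$ for all $n$.

Let $T$ be the hitting time of $B$, and put $F(t)=\PP(T>t)$ and $\theta=1-\pi(B)$. We may assume that $\theta>0$. Put $e(n)=\min(\theta,C\psi(n)^{1/2})$. Decomposing a visit to $B$ at time $n$ according to $T$ gives $\pi(B)\le\E[\pi(B)+e(n-T);T\le n]$. Equivalently,
\[
F(n)\le\theta F(n)+\E[e(n-T);T\le n]=\theta\,\E F(n-\xi),
\]
where $\xi$ is a nonnegative integer variable with $\PP(\xi>n)=e(n)/\theta$. Lemma \ref{L2} gives $F\lesssim\psi^{1/2}$. Avoiding $B$ on both $[0,n]$ and $[2n,3n]$ gives $F(3n)\le F(n)^2+\Delta(n)$, which completes the proof.
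\end{proof}

\begin{lemma}\label{L4}
Let $X$ be an ergodic Markov process, and let $\varrho\le C\pi$ be a probability measure. Let $\zeta$ be a random time such that, from any initial state and given $\zeta<\infty$, the process $X(\zeta+\cdot)$ is independent of $\zeta$ and has law $\PP_\varrho$. If $\PP_\pi(\zeta>t)\lesssim\psi$, then $\Delta\lesssim\psi$.
\end{lemma}

\begin{proof}
Put $F(t)=\|\varrho P^t-\pi\|_{\rm TV}$ for $t\ge0$, and $F(t)=1$ for $t<0$. Then $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\E_xF(t-\zeta)$. Choose $s$ with $F(s)\le1/4$, and let $\mu=\varrho P^s-\pi$. This measure has total mass zero, while $|\mu|$ has mass at most $1/2$ and $|\mu|\le C\pi$. Therefore
\[
F(s+t)=\|\mu P^t\|_{\rm TV}\le\int\E_xF(t-\zeta)\,|\mu|(dx).
\]
Lemma \ref{L2} gives $F\lesssim\psi$. Finally, $\Delta(2t)\le\PP_\pi(\zeta>t)+F(t)$.
\end{proof}

\end{document}
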